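# Minimum volume convex sets in the plane: exact rates and a deterministic Bahadur–Kiefer law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polonik (1997) bounded the error of the smallest convex set containing a fraction $\alpha$ of a planar i.i.d. sample by $n^{-2/7+\varepsilon}$, and the Bahadur–Kiefer remainder of its area by $n^{-1/14+\varepsilon}$. We determine both quantities to first order. The density is assumed to be bounded, to have a convex level set of mass $\alpha$, to be continuously differentiable with nonzero gradient near its boundary, and to stay away from the level elsewhere. After multiplication by $n^{2/7}$ and $n^{1/14}$, the two quantities converge almost surely to curvature integrals. If the density is twice continuously differentiable near the boundary, the limits are nonzero and the convergence is uniform on compact intervals of such $\alpha$. In that case the $\varepsilon$ can be removed and nothing more can be gained. The constants are moments of one universal distribution, which describes the displacement of the estimated boundary.

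*Keywords:* Bahadur–Kiefer approximation; Convex sets; Excess mass; Generalized quantile process; Level set estimation; Subadditivity

## 1. Introduction

This paper gives the first order asymptotics of minimum volume sets (MV-sets) in the class of all planar convex sets, and of the remainder in the linearization of their area.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^2$ with distribution $F$ and density $f$. Write $F_n$ for the empirical distribution, $\nu_n=n^{1/2}(F_n-F)$, $|C|$ for area, and $d_F(C,D)=F(C\Delta D)$. With $\mathbb C$ the class of closed convex sets, put
$$V(\alpha)=\inf\{|C|:C\in\mathbb C,\ F(C)\ge\alpha\},\qquad V_n(\alpha)=\min\{|C|:C\in\mathbb C,\ F_n(C)\ge\alpha\}.$$
Minimizing sets are denoted by $Q(\alpha)$ and $Q_n(\alpha)$. We call $\alpha\in(0,1)$ *regular* if the following two assumptions hold.

**(A1)** $f$ is bounded, and for some $\mu=\mu_\alpha>0$ the set $K=\{f\ge\mu\}$ is compact and convex with $F(K)=\alpha$.

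**(A2)** $f$ is $C^1$ near $\partial K$, $\nabla f\ne0$ on $\partial K$, and $|f-\mu|$ is bounded away from zero outside every neighbourhood of $\partial K$.

A regular level is called *smooth* if $f$ is $C^2$ near $\partial K$. At a regular level $Q(\alpha)=K$. The generalized quantile process of Einmahl and Mason (1992) and its Bahadur–Kiefer remainder are
$$q_n(\alpha)=\mu_\alpha n^{1/2}(V_n(\alpha)-V(\alpha)),\qquad \Delta_n(\alpha)=q_n(\alpha)+\nu_n(Q(\alpha)).$$

Consistency of convex MV-sets goes back to Sager (1979). For convex subsets of a compact planar set, Polonik (1997, Theorems 3.1 and 4.1) obtained
$$d_F(Q_n(\alpha),Q(\alpha))=O_P(n^{-2/7+\varepsilon}),\qquad \Delta_n(\alpha)=O_P(n^{-1/14+\varepsilon}),\tag{1.1}$$
and left the removal of $\varepsilon$ open. We show that at every smooth level $n^{2/7}d_F(Q_n(\alpha),Q(\alpha))$ and $-n^{1/14}\Delta_n(\alpha)$ converge almost surely to positive constants.

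The exponent $2/7$ is familiar from the excess mass set $\Gamma_n$, a maximizer of $F_n(C)-\mu|C|$ over $\mathbb C$ (Hartigan, 1987; Polonik, 1995). Tsybakov (1997) proved that it is the minimax exponent; see also the survey of Brunel (2018). A minimax bound concerns least favourable densities that change with $n$. It gives no lower bound at a fixed density, and none for $\Delta_n$.

Limit laws are known in the cube root regime (Kim and Pollard, 1990). The closest work is that of Berthet and Einmahl (2022), who find the joint limit of MV-sets and excess mass sets in classes of convex sets for which the rate is $n^{-1/3}$. Mason and Polonik (2009) treat kernel plug-in sets. We know of no earlier limit theorem in the $n^{-2/7}$ regime. Informally, the boundary now splits into about $n^{1/7}$ arcs that fluctuate separately, and a law of large numbers takes over. The $L_1$-error of the Grenander estimator behaves in this way too (Groeneboom, 1985), but here no explicit description of the estimator is available.

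Two ideas are borrowed from other fields. We enclose the optimum between a superadditive and a subadditive functional, as in Euclidean optimization (Yukich, 1998). To pass from the optimal value to the optimizer, we adapt the argument of Aizenman and Wehr (1990) that a random field rounds first order phase transitions in low dimensions; compare the quantitative version of Chatterjee (2018).

Section 2 introduces the universal distribution. Section 3 deals with $Q_n(\alpha)$ and Section 4 with $q_n$. Examples are given in Section 5. The proofs are collected in Section 6.

## 2. A variational problem in white noise

Let $W$ be Gaussian white noise on $\mathbb R^2$. For a function $h$ on an interval $I$ put
$$\iota_h(y,z)=1_I(y)\big(1\{z<h(y)\}-1\{z<0\}\big),\qquad W_I(h)=\int\iota_h\,dW .$$
Thus $W_I(h)$ is the signed noise between the axis and the graph of $h$, and $\|\iota_h-\iota_{\tilde h}\|_2^2=\|h-\tilde h\|_1$.

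Second derivatives are understood as distributions. Let $\mathcal H_R$ be the class of continuous $h$ on $\mathbb R$ that vanish outside $[0,R]$ and satisfy $h''\ge-1$. It is compact in the uniform norm, and $W_{[0,R]}$ has a continuous version on it by Lemma 6.1. Let $h_R$ be a measurable maximizer in
$$M_R=\max_{h\in\mathcal H_R}\Big\{W_{[0,R]}(h)-\tfrac12\int h^2\Big\}.$$

**Proposition 2.1.** *The limit $c_*=\lim_{R\to\infty}EM_R/R$ exists, and $1/8<c_*<\infty$. If $U$ is uniform on $[0,1]$ and independent of $W$, then $h_R(RU)$ converges in distribution to a random variable $Z$ with*
$$EZ=0,\qquad EZ^2=\tfrac27c_* .$$

## 3. Rates of convergence of $Q_n(\alpha)$

All statements hold for every choice of $Q_n(\alpha)$. We first record that the $\varepsilon$ in (1.1) is not needed. This part uses only standard localization, as in Mammen and Tsybakov (1999).

**Proposition 3.1.** *Let $A$ be a compact interval of regular levels. Then almost surely*
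$$\sup_{\alpha\in A}d_F(Q_n(\alpha),Q(\alpha))=O(n^{-2/7}),\qquad \sup_{\alpha\in A}|\Delta_n(\alpha)|=O(n^{-1/14}).$$

Let $ds$ denote arc length on $\partial K$ and $\kappa$ the curvature, which exists $ds$-almost everywhere by convexity. Define
$$\omega(x)=\big(\mu^2\kappa(x)\,\|\nabla f(x)\|^{-4}\big)^{1/7}.$$
For $x\in\partial K$ let $D_n(x)$ be the distance from $x$ to $\partial Q_n(\alpha)$, taken negative if $x\in Q_n(\alpha)$.

**Theorem 3.2.** *Let $\alpha$ be regular. Almost surely, for every continuous $\Phi$ on $\partial K\times\mathbb R$ with $\sup|\Phi(x,z)|/(1+z^2)<\infty$,*
$$\int_{\partial K}\Phi\big(x,n^{2/7}D_n(x)\big)\,ds\to\int_{\partial K}E\,\Phi\big(x,\omega(x)Z\big)\,ds.\tag{3.1}$$
*Moreover, almost surely,*
$$n^{2/7}d_F(Q_n(\alpha),Q(\alpha))\to E|Z|\;\mu^{9/7}\int_{\partial K}\kappa^{1/7}\|\nabla f\|^{-4/7}\,ds.\tag{3.2}$$
*The convergence in (3.2) is uniform on compact intervals of smooth levels. For fixed regular $\alpha$, (3.1) and (3.2) also hold with $\Gamma_n$ in place of $Q_n(\alpha)$.*

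**Remarks.** (i) At a smooth level $\int\kappa\,ds=2\pi$, so the limit in (3.2) is positive. Flat pieces of $\partial K$ are allowed.

(ii) The law of $Z$ plays the part that Chernoff's distribution plays in cube root problems. Statement (3.1) is an average along the boundary. We make no claim about a single fixed boundary point, and we have no closed form for the law of $Z$.

## 4. Bahadur–Kiefer approximations for $q_n$

Put
$$b(\alpha)=c_*\,\mu^{4/7}\int_{\partial K}\kappa^{2/7}\|\nabla f\|^{-1/7}\,ds .$$
This is positive at every smooth level. Let $u_n(\alpha)=n^{1/2}(F(Q_n(\alpha))-\alpha)$ be the generalized uniform quantile process of Polonik (1997).

**Theorem 4.1.** *Let $\alpha$ be regular. Then almost surely*
$$n^{1/14}\big(q_n(\alpha)+\nu_n(Q(\alpha))\big)\to-b(\alpha),\tag{4.1}$$
$$n^{1/14}\big(q_n(\alpha)-u_n(\alpha)\big)\to\tfrac17\,b(\alpha).\tag{4.2}$$
*Both limits hold uniformly on compact intervals of smooth levels.*

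**Remarks.** (i) For ordinary quantiles the normalized remainder has a nondegenerate limit law, and its almost sure and uniform orders carry logarithmic factors (Kiefer, 1967, 1970). Here the limit is deterministic and these orders coincide.

(ii) The theorem gives
$$F(Q_n(\alpha))=\alpha-(F_n-F)(K)-\big(\tfrac87b(\alpha)+o(1)\big)n^{-4/7}.$$
The last term is the probability content lost by fitting the set to the sample.

The normal approximation of the volume process is correspondingly slow.

**Corollary 4.2.** *Let $\alpha$ be regular and let $Y$ be $N(0,\alpha(1-\alpha))$. Then*
$$n^{1/14}\sup_x\big|P(q_n(\alpha)\le x)-P(Y\le x)\big|\to\frac{b(\alpha)}{\sqrt{2\pi\alpha(1-\alpha)}} .$$

## 5. Examples

*Elliptical densities.* Among densities with a given volume function, these have the largest remainder.

**Proposition 5.1.** *If $\alpha$ is interior to an interval of regular levels, then*
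$$b(\alpha)\le c_*\Big(\frac{64\pi^4V(\alpha)^2}{V'(\alpha)V''(\alpha)}\Big)^{1/7},$$
*with equality if $f$ is elliptically contoured.*

For every nondegenerate bivariate normal law this gives
$$b(\alpha)=c_*\big(64\pi^4(1-\alpha)^3\log^2(1-\alpha)\big)^{1/7}.$$

*Singular curvature.* One derivative of $f$ does not suffice for the lower bounds. Let $m\ne0$ be a $\pi$-periodic, nonatomic, singular finite measure on the circle. The $\pi$-periodic solution $\varphi$ of $\varphi''+\varphi=m$ is $C^1$ and is the restriction of a norm $\|\cdot\|_\varphi$ to the unit circle. For $f$ proportional to $\exp(-\|x\|_\varphi^2)$, every level is regular and $\kappa=0$ almost everywhere. Hence, for each $\alpha$, the two rates improve to $o(n^{-2/7})$ and $o(n^{-1/14})$.

## 6. Proofs

Throughout, $\delta=n^{-2/7}$, so that $n^{-1/2}=\delta^{7/4}$. We write $\lesssim$ for inequality up to a constant. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$. The suprema below are universally measurable. Those to which (T3) is applied reduce to countable suprema by outer approximation with rational polygons.

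We use four known results.

**(T1)** The convex subsets of a square have $L_1$-bracketing entropy $O(\varepsilon^{-1/2})$ (Bronshtein, 1976). Hence so do the convex functions from $[0,1]$ to $[-1,1]$.

**(T2)** Let $\mathcal G$ have envelope $G$, and put $J(r)=\int_0^r(1+\log N_{[\,]}(\varepsilon,\mathcal G,L_2(F)))^{1/2}d\varepsilon$. Then $E\sup_{\mathcal G}\nu_n^2\lesssim J(\|G\|_2)^2$. If all members of $\mathcal G$ have $L_2$-norm below $r$ and are bounded by $M$, then
$$E\sup_{\mathcal G}|\nu_n|\lesssim J(r)+MJ(r)^2r^{-2}n^{-1/2}$$
(van der Vaart and Wellner, 1996, 2.14.2, 2.14.5 and 3.4.2).

**(T3)** For a countable, uniformly bounded class $\mathcal G$, let $T=\sup_{\mathcal G}\sum_i g(X_i)$ and $\Sigma\ge E\sup_{\mathcal G}\sum_i g(X_i)^2$. Then $P(|T-ET|\ge x)\lesssim\exp(-cx^2/\Sigma)$ for $0\le x\le\Sigma$ (Talagrand, 1996, Theorem 1.4). The functions need not be centred.

**(T4)** $\sup_{\mathbb C}|F_n-F|\to0$ almost surely (Ranga Rao, 1962). By the bounded differences inequality, this supremum is w.o.p. below any fixed $\varepsilon>0$.

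### 6.1. The white noise problem

For a finite measure $m$ on an interval $I$ and $B\ge1$, let
$$\mathcal S(m,B)=\{h:\ h''\ge-m\text{ in the interior of }I,\ \|h\|_2\le B\}.$$

**Lemma 6.1.** *Let $1\le|I|\le R$ and $S=B+m(I)$. Let $X(h)$ be either $W_I(h)$ or $\delta^{-3/4}\nu_n'(\iota_h)$, where $\nu_n'$ is the empirical process of a law with density $\lesssim\delta^{3/2}$ on $I\times\mathbb R$. For $a>0$ and $0<\eta\le1$, with constants depending on $R$ and $a$:*

(a) $E\sup_{\mathcal S(m,B)}X^2\lesssim S$.

(b) $E\sup\{|X(h)-X(\tilde h)|:h,\tilde h\in\mathcal S(m,B),\ \|h-\tilde h\|_1\le\eta\}\lesssim(S\eta)^{1/4}+\delta(S/\eta)^{1/2}$. *The last term is absent for $W_I$.*

(c) $E\sup\{(|X(h)|-a\|h\|_2^2)_+:h''\ge-m,\ B<\|h\|_2<\infty\}\lesssim S/B^2$.

(d) *The variable $\xi=\sup\{|X(h)|-a\|h\|_2^2:h\in L_2,\ h''\ge-m\}$ satisfies $E\xi\lesssim(1+m(I))^{1/2}$. For $W_I$ it has moments of all orders.*

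**Proof.** Add to $h$ a fixed function with second derivative $m$ and supremum $\lesssim m(I)$. The sum is convex with $L_2$-norm $\lesssim S$, so its modulus at $y$ is $\lesssim S\operatorname{dist}(y,\partial I)^{-1/2}$.

Split $I$ dyadically towards its ends. Over a piece of length about $2^{-j}$, the graph lies in a rectangle of area $\lesssim S2^{-j/2}$. Bracket there with accuracy $c\varepsilon2^{-j/4}$. By (T1) this takes entropy $\lesssim(S/\varepsilon)^{1/2}2^{-j/8}$, and one bracket suffices for large $j$. So $\mathcal S(m,B)$ has $L_1$-bracketing entropy $\lesssim(S/\varepsilon)^{1/2}$ and an envelope of $L_1$-norm $\lesssim S$.

Since $h\mapsto\iota_h$ is monotone, $J(r)\lesssim S^{1/4}r^{1/2}$ for $r\lesssim S^{1/2}$. Now (a) and (b) follow from (T2), or from Dudley's bound in the Gaussian case.

For (c), apply (a) and $(T-x)_+\le T^2/x$ on the shells $2^jB<\|h\|_2\le2^{j+1}B$, and sum. Taking $B=1+m(I)$ gives the bound on $E\xi$. Higher moments follow in the same way from $(T-x)_+^q\le T^{2q}/x^q$ and the equivalence of moments of Gaussian suprema. □

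Call a continuous function $p$ a *penalty* if $p(0)=0$ and $z^2/4-D\le p(z)\le z^2+D$ for some $D\ge0$. Put $J_I(h)=W_I(h)-\int_Ip(h)$ and
$$a_R=E\max_{\mathcal H_R}J_{[0,R]},\qquad a_R^*=E\sup\{J_{[0,R]}(h):h\in L_2,\ h''\ge-1\text{ on }(0,R)\}.$$
We call these the *pinned* and the *free* value. Pinned functions on adjacent intervals can be added, so $a_R$ is superadditive. By restriction, $a_R^*$ is subadditive. Also $0\le a_R\le a_R^*\lesssim R$ for $R\ge1$, by Lemma 6.1. Hence $a_R/R$ and $a_R^*/R$ converge.

**Lemma 6.2.** *The two limits have a common value $c(p)$. There is an absolute constant $C_0$ with the following property. Let $l\ge l_0(D)$ be an integer, let $R=l^{30}$, and let $\bar a_R$ be the pinned value under the additional restriction $|h|\le C_0l^2$. Then*
$$\bar a_R\le Rc(p)\le\bar a_R+C_0l^5.\tag{6.1}$$

**Proof.** We have $\bar a_R/R\le\lim a_r/r\le\lim a_r^*/r\le a_R^*/R$. It therefore suffices to show $a_R^*\le\bar a_R+C_0l^5$.

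Let $\xi_j$ be the variable of Lemma 6.1(d) for $[j,j+1]$, with $a=1/8$ and $m$ Lebesgue measure. Let $\Omega=\{\max_{0\le j<R}\xi_j+D\le l^4/16\}$. The free supremum is at most $\sum_j(\xi_j+D)$. Since the $\xi_j$ have all moments, $\Omega^c$ contributes $o(1)$ to $a_R^*$.

Divide $[0,R]$ into cells of length $l$. On $\Omega$, for every cell $I$ and every $h$ with $h''\ge-1$,
$$-\tfrac98\int_Ih^2-\tfrac1{16}l^5\le J_I(h)\le-\tfrac18\int_Ih^2+\tfrac1{16}l^5.\tag{6.2}$$
Fix a free $h$. Call a cell *good* if $\int_Ih^2\le l^5$, and *bad* otherwise. Bad cells have $J_I(h)\le-l^5/16$.

At the midpoint of a good cell, convexity of $h(y)+y^2/2$ gives $|h|\lesssim l^2$ and $|h'_+|\lesssim l$. Consider the cubic that has this value and slope at the midpoint, and has value and slope zero at distance $k_0l$ on a chosen side. For a large absolute integer $k_0$, its second derivative has modulus at most 1 and its own modulus is $\lesssim l^2$. Call it a *taper*.

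Mark the midpoints of good cells, except those within $k_0l$ of $\{0,R\}$. If there is no mark, replace $h$ by zero, which loses $O(l^5)$. Otherwise modify $h$ as follows.

* Before the first mark and after the last, use a taper and then zero. Only $O(1)$ of these cells were good, and only $O(1)$ now carry a nonzero function. By (6.2) the loss is $O(l^5)$.
* Between consecutive marks at distance at least $k_1l$, where $k_1>2k_0$, use a taper, zero, and a taper. By (6.2), the cells that meet the tapers cost $O(l^5)$, with a constant independent of $k_1$. Removing the bad cells gains at least $(k_1-1)l^5/16$. For a large absolute $k_1$ there is no loss.
* Between closer marks keep $h$. There $h''\ge-1$ and the bounds at the marks give $|h|\lesssim l^2$.

The resulting function belongs to $\mathcal H_R$ and is $O(l^2)$. □

Call $\psi$ a *test function* if it is locally Lipschitz, $\psi(0)=0$ and $|\psi'(z)|\lesssim1+|z|$. For small $|t|$, the function $z^2/2-t\psi(z)$ is a penalty with $D=1$. Put $c_\psi(t)=c(z^2/2-t\psi)$, a convex function of $t$. The next lemma is the Aizenman–Wehr step.

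**Lemma 6.3.** *$c_\psi$ is differentiable at 0.*

**Proof.** Take $l$ and $R$ as in Lemma 6.2. Let $e(y,z)=\psi'(z)$ on $[0,R]\times[-C_0l^2,C_0l^2]$, and $e=0$ elsewhere. For the functions $h$ that enter $\bar a_R$,
$$\int\psi(h)=\langle e,\iota_h\rangle,\qquad|\langle e,\iota_h\rangle|\lesssim Rl^4,\qquad\|e\|_2\lesssim R^{1/2}l^3 .$$
If $e=0$, then $\bar a_R(t)$ is constant. Otherwise write $W=W^\perp+Ne/\|e\|_2$, with $N$ standard normal and independent of $W^\perp$. Integrating out $W^\perp$ gives $\bar a_R(t)=E\,\Theta(t+N/\|e\|_2)$, where $\Theta$ is deterministic with Lipschitz constant $\lesssim Rl^4$. Gaussian integration by parts yields
$$|\bar a_R''(t)|=\|e\|_2\,\big|E\,N\Theta'(t+N/\|e\|_2)\big|\lesssim R^{3/2}l^7 .$$
By (6.1),
$$0\le c_\psi(t)+c_\psi(-t)-2c_\psi(0)\lesssim t^2l^{22}+l^{-25}.$$
For $t=l^{-23}$ the right side is $o(t)$. So the one-sided derivatives at 0 agree. □

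**Proof of Proposition 2.1.** We have $c_*=c(z^2/2)<\infty$. On $[0,2]$, the two functions $0$ and $y(2-y)/2$ give
$$2c_*\ge E\big(\sqrt{2/3}\,N-2/15\big)_+\ge(3\pi)^{-1/2}-1/15>1/4 .$$

Using $h_R$ in the perturbed problem gives $a_R(t)-a_R(0)\ge tR\,E\psi(h_R(RU))$. Let $R\to\infty$, and then let $t\to0$ from both sides. By Lemma 6.3,
$$E\psi(h_R(RU))\to c_\psi'(0).$$
The choice $\psi=z^2$ gives tightness. Bounded Lipschitz $\psi$ then identify a unique limit law.

For $\psi=(|z|-C_0l^2)_+^2$ we have $e=0$ in the preceding proof. So (6.1), at a fixed small $t>0$, gives $c_\psi'(0)\lesssim l^{-25}$. Hence the squares are asymptotically uniformly integrable, and
$$c_\psi'(0)=E\psi(Z)\quad\text{for every test function }\psi.\tag{6.3}$$

The processes $W_I(h+t)-W_I(t)$ and $W_I(h)$ have the same law. Applied to the free value with $\psi(z)=z$, this gives $c_\psi(t)=c_*+t^2/2$. Thus $EZ=0$.

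For $\sigma,g>0$ and $k\ge0$, define by subadditivity
$$\gamma(t)=\lim_{R\to\infty}\frac1R\,E\sup_{h''\ge-k}\Big\{\sigma W_{[0,R]}(h)-\int_0^R\big(\tfrac g2h^2-t\psi(h)\big)\Big\}.\tag{6.4}$$
Put $\tau=(\sigma^4k/g^4)^{1/7}$. For $k>0$, the substitution $h(y)=\tau\tilde h(y\sqrt{k/\tau})$ gives
$$\gamma(t)=g\tau^2\,c\big(z^2/2-t\psi(\tau z)/(g\tau^2)\big),$$
and the pinned problem has the same limit. Therefore
$$\gamma(0)=c_*g\tau^2,\qquad\gamma'(0)=E\psi(\tau Z).\tag{6.5}$$
With $\sigma=k=1$ we get $c(gz^2/2)=c_*g^{-1/7}$ for $g$ near 1. Differentiating at $g=1$ and using (6.3) gives $EZ^2/2=c_*/7$. □

We shall also need (6.5) for $k=0$. For $g$ bounded below and $|t|\le t_0$ we have $t\psi(z)\le gz^2/4+Ct^2$. By monotonicity in $k$, for $\sigma$ and $g$ in compact subsets of $(0,\infty)$,
$$0\le\gamma(t)\lesssim k^{2/7}+t^2\qquad(k\ge0).\tag{6.6}$$
This gives (6.5) at $k=0$.

### 6.2. Localization

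Fix a regular $\alpha$ and place the origin inside $K$. Define
$$L(C)=\int_{C\Delta K}|f-\mu|=\alpha-F(C)+\mu(|C|-|K|),$$
$$H_n(C)=\delta^{-2}\big[(F_n-F)(C)-(F_n-F)(K)-L(C)\big].$$
Then $\Gamma_n$ maximizes $H_n$. Direct substitution shows that
$$B_n:=-n^{1/14}\Delta_n(\alpha)=\max\big\{H_n(C)-\delta^{-2}(F_n(C)-\alpha):\ C\in\mathbb C,\ F_n(C)\ge\alpha\big\},\tag{6.7}$$
with the maximum attained at $Q_n(\alpha)$. In particular $B_n\le H_n(Q_n(\alpha))$.

Let $\mathbb C_0=\{C\in\mathbb C:|C\Delta K|<\varepsilon_0\}$. For small $\varepsilon_0$ these sets are close to $K$ in Hausdorff distance. By (A2), $|\{|f-\mu|\le t\}|\lesssim t$ for small $t$. Hence $L(C)\gtrsim\min(|C\Delta K|^2,1)$.

**Lemma 6.4.** *There is a constant $C_1$ such that, with $\mathbb C_n=\{C\in\mathbb C_0:L(C)<C_1\delta^2\}$, the following hold w.o.p. for each fixed $\varepsilon\in(0,1)$.*

(a) *Every $C\in\mathbb C_0$ with $H_n(C)\ge-1$ lies in $\mathbb C_n$. On $\mathbb C_n$ we have $|C\Delta K|\lesssim\delta$ and $H_n\lesssim1$.*

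(b) *If $C\in\mathbb C_n$ and $|F(C)-\alpha|\le\varepsilon\delta$, then $B_n\ge H_n(C)-O(\varepsilon^{1/4})$.*

(c) *$Q_n(\alpha)$ and $\Gamma_n$ lie in $\mathbb C_n$, and $|B_n|\lesssim1$.*

**Proof.** Let $n^{-1/2}\le r\le1$. By (T1) and (T2), the supremum of $|\nu_n(C)-\nu_n(C')|$ over pairs in $\mathbb C_0$ with $|C\Delta C'|<r$ has mean $\lesssim r^{1/4}$. Since $1_{C\Delta C'}=1_C+1_{C'}-2\cdot1_{C\cap C'}$, (T3) applies with $\Sigma$ of order $nr+n^{1/2}\lesssim nr$. A union bound over dyadic $r$ shows that w.o.p.
$$|\nu_n(C)-\nu_n(C')|\lesssim r^{1/4}+r^{1/2}\log n,\qquad r=|C\Delta C'|\vee n^{-1/2},\tag{6.8}$$
for all $C,C'\in\mathbb C_0$. Also $|\nu_n(K)|\le\log n$ w.o.p.

(a) If $H_n(C)\ge-1$ and $r=|C\Delta K|\ge\delta$, then $r^2\lesssim\delta^2+\delta^{7/4}(r^{1/4}+r^{1/2}\log n)$. So $r\lesssim\delta$. The remaining assertions follow from (6.8).

(b) For $\lambda$ near 1, the difference $F(\lambda C)-F(C)$ is continuous in $\lambda$ and comparable to $\lambda-1$. Also $(F_n-F)(C)=o(\delta)$. So for any constant $C_2$ and large $n$ we can solve
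$$F(\lambda C)=\alpha-(F_n-F)(C)+C_2\varepsilon^{1/4}\delta^2$$
with $|\lambda-1|\lesssim\varepsilon\delta$, where the implied constant does not depend on $C_2$.

By (6.8), passing from $C$ to $\lambda C$ changes $F_n-F$ by $O(\varepsilon^{1/4}\delta^2)$. For large $C_2$ this gives $0\le F_n(\lambda C)-\alpha\lesssim\varepsilon^{1/4}\delta^2$. Integration along rays shows that $L$ changes by $O(\varepsilon\delta(|C\Delta K|+\varepsilon\delta))=O(\varepsilon\delta^2)$. Now use $\lambda C$ in (6.7).

(c) Part (b) with $C=K$ and small $\varepsilon$ gives $H_n(Q_n(\alpha))\ge B_n\ge-1$. Also $H_n(\Gamma_n)\ge0$. So both sets have $L\le\delta^2+2\sup_{\mathbb C}|F_n-F|$, and they lie in $\mathbb C_0$ by (T4). Apply (a). □

**Proof of Proposition 3.1.** By (A2) and the coarea formula,
$$d\alpha/d\mu=-\mu\int_{\partial K}\|\nabla f\|^{-1}ds.\tag{6.9}$$
The constants above are locally uniform in $\alpha$, hence uniform on $A$.

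The MV-sets at $\alpha$ and at $\alpha'=\min(\lceil n\alpha\rceil/n,\max A)$ coincide. Replacing $\alpha$ by $\alpha'$ changes $\mu_\alpha$, $V(\alpha)$ and, in measure, $Q(\alpha)$ by $O(1/n)$. By (6.8) it changes $\nu_n(Q(\alpha))$ by $O(n^{-1/8})=o(n^{-1/14})$. There are at most $n+1$ values of $\alpha'$. So Lemma 6.4, a union bound and the Borel–Cantelli lemma finish the proof. □

### 6.3. Passage to white noise

Write $x=w^{-1}(\cos\theta,\sin\theta)$, so that $dx=w^{-3}dw\,d\theta$. A convex body with the origin in its interior has the form $\{w\ge\varphi_C(\theta)\}$. A positive continuous periodic function arises in this way exactly when $\varphi_C''+\varphi_C\ge0$.

Put $\varphi=\varphi_K$, $m=\varphi''+\varphi$ and $v_C=\varphi_C-\varphi$. Convexity of $C$ becomes
$$v_C''+v_C+m\ge0.\tag{6.10}$$
Since $\varphi$ is $C^1$, the measure $m$ has no atoms. Let $k$ be the density of its absolutely continuous part, and let $\rho=(\varphi^2+\varphi'^2)^{1/2}$. Then $ds=\rho\varphi^{-2}d\theta$ and $\kappa=k\varphi^3\rho^{-3}$.

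Define the continuous positive functions
$$\sigma^2=\mu\varphi^{-3},\qquad g=\varphi^{-3}\,\partial_wf|_{w=\varphi}=\|\nabla f\|\varphi^{-4}\rho^{-1}.$$
With $\tau=(\sigma^4k/g^4)^{1/7}$ one finds
$$\tau=\varphi\rho\,\omega,\qquad\sigma^2\tau\,d\theta=\mu\omega\,ds,\qquad g\tau^2d\theta=\|\nabla f\|\omega^2ds.\tag{6.11}$$
In particular $b(\alpha)=c_*\int g\tau^2d\theta$.

We have $\varepsilon_n:=\sup_{\mathbb C_n}\|v_C\|_\infty\to0$. Therefore, uniformly on $\mathbb C_n$, $\int v_C^2\lesssim\delta^2$ and
$$L(C)=\tfrac12\int gv_C^2+o(\delta^2),\qquad d_F(C,K)=\int\sigma^2|v_C|+o(\delta),\qquad\alpha-F(C)=\int\sigma^2v_C+o(\delta).\tag{6.12}$$

Fix a continuous periodic $\chi$ and a test function $\psi$, and put
$$\Psi_n(C)=\int_0^{2\pi}\chi(\theta)\psi(v_C(\theta)/\delta)\,d\theta,\qquad G_n(t)=\sup_{\mathbb C_n}(H_n+t\Psi_n).$$
Let $\gamma_\theta$ be the function (6.4) with parameters $\sigma(\theta),g(\theta),k(\theta)$, and let $\Lambda(t)=\int\gamma_\theta(t\chi(\theta))\,d\theta$. Convexity and (6.6) allow differentiation under the integral. By (6.5),
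$$\Lambda(0)=b(\alpha),\qquad\Lambda'(0)=\int\chi(\theta)\,E\psi(\tau(\theta)Z)\,d\theta.$$

**Lemma 6.5.** *For small $|t|$, $\limsup EG_n(t)\le\Lambda(t)$. Moreover $EG_n(0)\to b(\alpha)$.*

**Proof.** Fix $R\ge1$. Near the angle $\theta$ use the coordinates
$$y=(\theta'-\theta)/\sqrt\delta\in[0,R],\qquad z=(w-\varphi(\theta'))/\delta,$$
ignoring observations outside a fixed thin neighbourhood of $\partial K$. The density of an observation in these coordinates, divided by $\delta^{3/2}$, is bounded and tends to $\sigma^2(\theta)$.

Let $X_{n,\theta}(h)=-\delta^{-3/4}\nu_n(\iota_h)$. Lemma 6.1 applies to this process. By Lindeberg's theorem its finite-dimensional laws converge to those of $\sigma(\theta)W_{[0,R]}$. Second moments are bounded, so expectations of finite maxima converge too.

Let $m_{n,\theta}(E)=\delta^{-1/2}m(\theta+\sqrt\delta E)$ for $E\subset[0,R]$. By Lebesgue's differentiation theorem,
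$$m_{n,\theta}\to k(\theta)\,dy\quad\text{weakly on }[0,R],\text{ for almost every }\theta.\tag{6.13}$$

*Upper bound.* For $C\in\mathbb C_n$ put $h_\theta(y)=v_C(\theta+\sqrt\delta y)/\delta$. By (6.10), $h_\theta''\ge-m'_{n,\theta}$, where $m'_{n,\theta}=m_{n,\theta}+\varepsilon_n\,dy$. Let $p_\theta(z)=g(\theta)z^2/2-t\chi(\theta)\psi(z)$. Fubini's theorem, (6.12) and the uniform continuity of $g$ and $\chi$ give
$$H_n(C)+t\Psi_n(C)=\frac1R\int_0^{2\pi}\Big[X_{n,\theta}(h_\theta)-\int_0^Rp_\theta(h_\theta)\Big]d\theta+o(1),$$
with a deterministic error bound that is uniform on $\mathbb C_n$. Hence $EG_n(t)\le R^{-1}\int\beta_n(\theta)\,d\theta+o(1)$, where
$$\beta_n(\theta)=E\sup_{h''\ge-m'_{n,\theta}}\Big[X_{n,\theta}(h)-\int_0^Rp_\theta(h)\Big].$$

Let $\beta(\theta)$ be the corresponding expectation for $\sigma(\theta)W_{[0,R]}$ and $h''\ge-k(\theta)$. We claim that $\limsup\beta_n(\theta)\le\beta(\theta)$ whenever (6.13) holds.

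1. By Lemma 6.1(c), restricting to $\|h\|_2\le B$ costs $O(1/B)$ for large $B$.
2. The function $P_n(y)=\int_0^y(y-y')\,(m'_{n,\theta}(dy')-k(\theta)dy')$ tends to zero uniformly. So $h+P_n\in\mathcal S(k(\theta)dy,B+1)$ for large $n$. Replacing $h$ by $h+P_n$ costs $o(1)$, by Lemma 6.1(b) for the measure $m'_{n,\theta}+k(\theta)dy$.
3. Partition $\mathcal S(k(\theta)dy,B+1)$ into finitely many sets of $L_1$-diameter at most $\eta$. In each, choose a function that minimizes $\int p_\theta(h)$ up to $\eta$. Restricting to these functions costs $O((B\eta)^{1/4})+o(1)$.

The expected maximum over these finitely many functions has a limit that is at most $\beta(\theta)$. Letting $\eta\to0$ and then $B\to\infty$ proves the claim.

By Lemma 6.1(d), $\beta_n(\theta)^2\lesssim1+m_{n,\theta}([0,R])$, and the right side has bounded integral in $\theta$. So the $\beta_n$ are uniformly integrable, and $\limsup EG_n(t)\le\int R^{-1}\beta(\theta)\,d\theta$. Along $R=2^j$ the integrand decreases to $\gamma_\theta(t\chi(\theta))$. This gives the upper bound.

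*Lower bound.* Let $\lambda_n(\theta)=\delta^{-1/2}E\sup H_n(C)\ge0$. Here the supremum is over convex $C$ with $|v_C|\le\delta\log n$ and $v_C=0$ outside $[\theta,\theta+R\sqrt\delta]$.

Such perturbations on $\lfloor2\pi/(R\sqrt\delta)\rfloor$ consecutive arcs can be added. The sum satisfies (6.10), because $m$ has no atoms, and it defines a set in $\mathbb C_0$. The values of $H_n$ add as well. By Lemma 6.4(a), $\sup_{\mathbb C_0}H_n=G_n(0)$ w.o.p., and both lie in $[0,2\delta^{-2}]$. Averaging over the starting angle and using Fatou's lemma, we get
$$\liminf EG_n(0)\ge R^{-1}\int\liminf\lambda_n(\theta)\,d\theta.\tag{6.14}$$

Fix $\theta$ satisfying (6.13) with $k=k(\theta)>0$. Let $h\in C_c^\infty(0,R)$ satisfy $h''>-k$. Put $\zeta_n(y)=h''(y)/k+r_n+r_n'y$. Choose the constants $r_n,r_n'$ so that the measure $\zeta_nm_{n,\theta}$ annihilates $\cos(\sqrt\delta y)$ and $\delta^{-1/2}\sin(\sqrt\delta y)$. This linear system converges to the Gram system of $1$ and $y$ with right side zero. So it is solvable for large $n$, and $r_n,r_n'\to0$. Define
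$$h_n(y)=\int_{[0,R]\cap(-\infty,y]}\delta^{-1/2}\sin\big(\sqrt\delta(y-y')\big)\,\zeta_n(y')\,m_{n,\theta}(dy').$$
Then $h_n$ vanishes outside $[0,R]$ and tends to $h$ uniformly. For large $n$,
$$h_n''+\delta h_n=\zeta_nm_{n,\theta}\ge-m_{n,\theta}.$$
By (6.10), $h_n$ therefore describes a convex set $C$ that is admitted in $\lambda_n(\theta)$. For this set, $\delta^{-1/2}H_n(C)$ differs from $X_{n,\theta}(h)-\frac12g(\theta)\int h^2$ by a term that tends to zero in $L_2(P)$.

Such $h$ are uniformly dense in the pinned class with $h''\ge-k$. To see this, replace a pinned $h$ by $a^3h(R/2+(y-R/2)/a)$ with $a<1$ close to 1, and mollify.

Taking maxima over finite families, we conclude that $\liminf\lambda_n(\theta)$ is at least the pinned value on $[0,R]$ with parameters $\sigma(\theta),g(\theta),k(\theta)$. Divided by $R$, this value increases to $\gamma_\theta(0)$ along $R=2^j$. Where $k(\theta)=0$ we have $\gamma_\theta(0)=0$. So (6.14) gives $\liminf EG_n(0)\ge b(\alpha)$. □

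### 6.4. The main results

**Proof of Theorems 3.2 and 4.1.** The variable $n\delta^2G_n(t)$ is a supremum as in (T3), for the functions $1_C-1_K$ shifted by constants of size $O(\delta)$. We may take $\Sigma$ of order $n\delta$. So for small fixed $\varepsilon$,
$$P(|G_n(t)-EG_n(t)|>\varepsilon)\lesssim\exp(-c\varepsilon^2n\delta^3)=\exp(-c\varepsilon^2n^{1/7}).$$
For $C\in\mathbb C_n$ we have $\pm t\Psi_n(C)\le G_n(\pm t)-H_n(C)$. Combine this with Lemma 6.5 and the differentiability of $\Lambda$ at 0. For every $\varepsilon>0$ we obtain an $\varepsilon'>0$ such that w.o.p.
$$C\in\mathbb C_n,\quad H_n(C)\ge b(\alpha)-\varepsilon'\quad\Longrightarrow\quad\Big|\Psi_n(C)-\int\chi\,E\psi(\tau Z)\,d\theta\Big|\le\varepsilon.\tag{6.15}$$

W.o.p. $H_n(\Gamma_n)=G_n(0)$, so (6.15) applies to $\Gamma_n$. Take $\chi=\sigma^2$ and $\psi(z)=z$. Since $EZ=0$, (6.12) shows that $|F(\Gamma_n)-\alpha|\le\varepsilon\delta$ w.o.p., for every $\varepsilon>0$. Lemma 6.4(b) then shows that for every $\varepsilon>0$, w.o.p.,
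$$b(\alpha)-\varepsilon\le B_n\le H_n(Q_n(\alpha))\le G_n(0)\le b(\alpha)+\varepsilon.\tag{6.16}$$
The Borel–Cantelli lemma gives (4.1).

By (6.16), (6.15) applies to $Q_n(\alpha)$ too. The choice $\chi=\sigma^2$, $\psi(z)=|z|$ gives (3.2), by (6.11) and (6.12). The choice $\chi=g$, $\psi(z)=z^2/2$ gives
$$\delta^{-2}L(Q_n(\alpha))\to\tfrac12EZ^2\int g\tau^2d\theta=b(\alpha)/7 .$$
Since $q_n(\alpha)-u_n(\alpha)=n^{1/2}L(Q_n(\alpha))$, this is (4.2).

Next apply (6.15) to a countable convergence-determining family of pairs $(\chi,\psi)$, together with $(1,z^2)$. Write $v=v_{Q_n(\alpha)}$. Almost surely, the image of $d\theta$ under $\theta\mapsto(\theta,v(\theta)/\delta)$ converges weakly, and with second moments, to the image of $d\theta\otimes P$ under $(\theta,\tau(\theta)Z)$.

The normals of convex bodies that converge to a $C^1$ body converge uniformly. Hence $D_n=(1+o(1))\,v/(\varphi\rho)$ uniformly on $\partial K$. With (6.11) this proves (3.1). The same arguments apply to $\Gamma_n$.

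Finally let $A$ be a compact interval of smooth levels, and let $\alpha_n\to\alpha$ in $A$. By the implicit function theorem, the functions $\varphi$ belonging to $\alpha_n$ converge in $C^2$, and $\sigma$ and $g$ converge uniformly. So (6.13) holds along this sequence for every $\theta$. Apart from locally uniform constants, these are the only properties of the level used in Lemma 6.5. Thus (6.15) and (6.16) hold w.o.p. at the levels $\alpha_n$.

The limits in (3.2), (4.1) and (4.2) are continuous on $A$. By compactness, the probability of an error exceeding $\varepsilon$ in any of them is $O(n^{-3})$, uniformly on $A$. The discretization used for Proposition 3.1 now gives uniform almost sure convergence. □

**Proof of Corollary 4.2.** By (6.16), w.o.p. $q_n(\alpha)$ is within $\varepsilon n^{-1/14}$ of $-\nu_n(K)-b(\alpha)n^{-1/14}$. The Berry–Esseen theorem for the binomial law gives
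$$P(q_n(\alpha)\le x)=P\big(Y\le x+b(\alpha)n^{-1/14}\big)+o(n^{-1/14})$$
uniformly in $x$. The maximum of the density of $Y$ is $(2\pi\alpha(1-\alpha))^{-1/2}$. □

**Proof of Proposition 5.1.** By Hölder's inequality,
$$\int\kappa^{2/7}\|\nabla f\|^{-1/7}ds\le\Big(\int\kappa^{1/3}ds\Big)^{6/7}\Big(\int\|\nabla f\|^{-1}ds\Big)^{1/7}.$$
The affine isoperimetric inequality states that $(\int\kappa^{1/3}ds)^3\le8\pi^2|K|$ (Schneider, 2014, Section 10.5). From $V'=1/\mu$ and (6.9) we get $\int\|\nabla f\|^{-1}ds=(\mu^3V'')^{-1}$. This gives the bound.

Both inequalities are equalities for radial $f$. The measures $\kappa^{1/3}ds$ and $\|\nabla f\|^{-1}ds$ are invariant under area-preserving affine maps, so equality extends to elliptical $f$. □
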